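# A Dimension-Free Concentration Inequality for the Denoising Objective, with Application to Sample Reuse and Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a concentration inequality for the denoising score matching (DSM) objective in which one Gaussian vector is shared by all timesteps. It holds for every measurable score model and every data distribution with a finite logarithmic moment, and it does not involve the dimension. In dual form, it says that the I-MMSE identity is stable when the noise depends on the data: $\kappa$ nats of dependence change the optimal loss by order at most $\sqrt{\kappa I}$, where $I$ is the information in the noised data. This order is sharp. We deduce a lower bound on the training loss that is uniform over models and over all ways of assigning noise vectors to reused training samples. We also determine, for every data distribution with finite variance and up to constants, how much information a data–noise coupling needs in order to remove most of the flow matching loss. For data with second moment of order $d$, minibatch optimal transport needs batches of size $e^{\Omega(d)}$ to lower that loss by $\Omega(d)$.

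## 1 Introduction

The DSM objective studied by Birrell [1] uses the same Gaussian vector $y$ at every timestep. After rescaling, it has the form

$$g_f(x,y)=\int_{[a,b)}\|f(sx+y,s)-y\|^2\,\omega(ds),\tag{1}$$

where $s$ is the signal amplitude, $f$ predicts the noise, and $\omega$ weights the timesteps. In [1], concentration of (1) comes from Lipschitz and growth bounds on $f$ and compact support of the data. We show that the straight line $s\mapsto sx+y$ is itself a source of concentration, with none of these hypotheses.

Let $X\sim P_X$ and $Y\sim P_Y=N(0,I_d)$, and write $P=P_X\times P_Y$ and $Z_s=sX+Y$. Let $I(s)$ be the mutual information of $X$ and $Z_s$ under $P$. For $\omega(ds)=ds/s$, the I-MMSE identity [5] states that $\inf_fE_P[g_f]=I(b)-I(a)$. We prove that every joint law $Q$ with first marginal $P_X$ satisfies

$$\inf_fE_Q[g_f]\ \ge\ I(b)-I(a)-5\sqrt{\big(2+\log(b/a)\big)\,I(b)\,\mathrm{KL}(Q\|P)},\tag{2}$$

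together with a corresponding upper bound.

Dependence between data and noise arises in training in two ways. Selecting a model from the sample creates it implicitly. Flow matching methods create it on purpose, by matching noise vectors to data points in order to straighten the learned flow. Inequality (2) controls both.

### 1.1 Contributions

- Theorem 2.2 proves (2). It also constructs a single model, depending only on $P_X$ and an accuracy parameter, that is nearly optimal for all weakly dependent couplings at once.
- Theorems 3.1 and 3.2 give a moment generating function (MGF) bound and a one-sided uniform law with sample reuse. With $n$ examples and a fixed range of timesteps, the uniform law stays informative until the log-size of the model class reaches order $nI(b)$. The noise may be reassigned to the examples arbitrarily.
- Theorem 4.2 bounds, from both sides and for every data distribution with finite variance, the least flow matching loss attainable with $\kappa$ nats of dependence.
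- Appendix A shows that the error terms are sharp. It also shows that sharing the noise vector is essential: if $Q$ may vary with the timestep, the error in (2) can be as large as $I(b)^{2/3}$.

### 1.2 Related Works

Extensions of McDiarmid's inequality to unbounded differences appear in [1–4], and [1, 2] apply them to DSM with sample reuse. They require control of the one-component differences of the objective. The sample complexity bounds of [6, 7] concern independent noise and classes whose log-size is below $n$. Venkat and Weissman [8] study pointwise forms of the I-MMSE identity, including the shared-noise case, for noise independent of the signal.

Flow matching was introduced in [9, 10]. Minibatch optimal transport couplings were proposed in [11, 12], and [11] shows that the loss vanishes as the batch size tends to infinity. Lee, Kim and Ye [13] learn a coupling by trading the loss against a relative entropy penalty, which is the trade-off studied in Theorem 4.2. Höppe et al. [14] examine the limits of closed-form couplings. Bounds on the transport *cost* under an information constraint are known [15]. They do not bound the loss from below, since a coupling with large cost can have zero loss. We know of no earlier sharp lower bound on the loss for general data and general couplings.

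Several ingredients are borrowed. The convexity argument in Lemma 2.5 is that of W.-K. Chen [16], written in entropy form. The data term in Theorem 3.2 is a coding bound in the tradition of Barron and Cover [17]. The construction in Theorem 4.2 is analysed by chaining mutual information [18, 19]; see [20, 21] for related descriptions of Gaussian suprema by information and MMSE integrals. The example in Proposition A.3 uses narrow decoding thresholds, as does [22].

## 2 A Stability Inequality for the Denoising Objective

Let $\varphi$ be the standard Gaussian density, and let $p_s(z)=\int\varphi(z-sx)P_X(dx)$. The information density is

$$\iota_s(x,y)=\log\frac{\varphi(y)}{p_s(sx+y)}=-\log\int e^{s\langle y,x'-x\rangle-s^2\|x'-x\|^2/2}P_X(dx').\tag{3}$$

Set $\bar\iota_s(x)=E_{P_Y}[\iota_s(x,\cdot)]\ge0$, so that $I(s)=E_{P_X}[\bar\iota_s]$. A *model* is any measurable map $f:\mathbb R^d\times(0,\infty)\to\mathbb R^d$.

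**Assumption 2.1.**

1. $I(s)<\infty$ for all $s>0$. This holds whenever $E\log(1+\|X\|)<\infty$.
2. We have $0<a<b$ and $\Lambda=\log(b/a)$. Either $h=0$ and $\omega(ds)=ds/s$, or $h>0$, $\Lambda/h\in\mathbb Z^+$, and $\omega$ puts mass $h$ at each point $ae^{jh}$, $j\in\mathbb Z$.

Call $\delta>0$ *admissible* if $h=0$ or $\delta/h\in\mathbb Z^+$. Define

$$\mathcal L=I(b)-I(a),\qquad \mathcal E_\delta(\kappa)=6\delta I(b)+\frac{(\Lambda+2)\kappa}{\delta}.$$

For $0\le\kappa<\infty$, let $\mathcal Q_\kappa$ be the set of laws $Q$ of $(X,Y)$ with first marginal $P_X$ and $\mathrm{KL}(Q\|P)\le\kappa$. When the second marginal is $P_Y$, this relative entropy is the mutual information of $X$ and $Y$.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $\delta$ is admissible.*

1. *For every model $f$ and every $Q\in\mathcal Q_\kappa$,*
$$E_Q[g_f]\ge\mathcal L-\mathcal E_\delta(\kappa).$$
2. *If $\delta\le1/4$, there is a model $f_\delta$, depending only on $P_X$ and $\delta$, such that for all $\kappa$ and all $Q\in\mathcal Q_\kappa$,*
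$$E_Q[g_{f_\delta}]\le\mathcal L+\tfrac32\mathcal E_\delta(\kappa),\qquad\int_{[a,b)}E_Q\big\|f_\delta(Z_s,s)-E_Q[Y|Z_s]\big\|^2\omega(ds)\le\tfrac52\mathcal E_\delta(\kappa).$$

**Remark 2.3.** Optimizing over $\delta$, and rounding up to an admissible value, gives

$$\inf_\delta\mathcal E_\delta(\kappa)\le5\sqrt{(\Lambda+2)\,\kappa\,I(b)}+6hI(b).\tag{4}$$

This yields (2). Since only $I(b)$ appears, the bound adapts to any low-dimensional structure in the data.

### 2.1 Three Lemmas

We repeatedly use the Gibbs inequality $E_\nu[\psi]\le\mathrm{KL}(\nu\|\rho)+\log E_\rho[e^\psi]$. For fixed $s$, let $\pi_z(dx)=\varphi(z-sx)P_X(dx)/p_s(z)$ be the posterior under $P$. The first lemma is the main step. It bounds the growth of the information density along the line by a variance.

**Lemma 2.4.** *Fix $r,s>0$ and $z\in\mathbb R^d$, and write $y=z-sx$. Let $q(dx)$ be a probability measure with finite second moment, and let $V(q)=E_q\|y-E_q[y]\|^2$. Then*

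$$\int(\iota_{rs}-\iota_s)(x,y)\,q(dx)\le r(r-1)V(q)+\mathrm{KL}(q\|\pi_z).$$

*Proof.* For a second point $x'$, put $y'=z-sx'$ and $u=s(x'-x)=y-y'$. By (3),

$$\pi_z(dx')=e^{\iota_s(x,y)+\langle y,u\rangle-\|u\|^2/2}P_X(dx').$$

Therefore

$$(\iota_{rs}-\iota_s)(x,y)=-\log\int e^{(r-1)\langle y,u\rangle-(r^2-1)\|u\|^2/2}\,\pi_z(dx').$$

By the Gibbs inequality, this is at most

$$\mathrm{KL}(q\|\pi_z)+\int\Big(\frac{r^2-1}2\|y-y'\|^2-(r-1)\langle y,y-y'\rangle\Big)q(dx').$$

Now integrate over $x\sim q$. Under $q\times q$ we have $E\|y-y'\|^2=2V(q)$ and $E\langle y,y-y'\rangle=V(q)$. Finally, $(r^2-1)-(r-1)=r(r-1)$. ∎

**Lemma 2.5.** *Let $Q\in\mathcal Q_\kappa$ and $\beta\in(0,1]$. Then $\iota_s\in L^1(Q)$, and $\Psi(s):=E_Q[\iota_s]$ satisfies*

$$|\Psi(s)-I(s)|\le\beta I(s)+\kappa/\beta.$$

*Proof.* We use two facts from [23, Proposition 1 and Theorem 2]. First, for a Brownian motion $W$ and an adapted drift $u$, the law of $W_1+\int_0^1u_t\,dt$ has relative entropy at most $\frac12E\int_0^1\|u_t\|^2dt$ with respect to $P_Y$. Second, every law of finite relative entropy has such a representation with equality (Föllmer's drift).

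Fix $x$ for which the conditional law $Q_x$ of $Y$ has $\kappa_x=\mathrm{KL}(Q_x\|P_Y)<\infty$. Represent $Q_x$ as the law of $W_1+w$, where $w$ is the integral of Föllmer's drift. Then $W_1+tw$ has relative entropy at most $t^2\kappa_x$ for every real $t$.

By (3), the function $\phi=-\iota_s(x,\cdot)$ is finite and convex, and $E_{P_Y}[e^\phi]=1$. Hence $H(t)=E[\phi(W_1+tw)]$ is finite and convex, with $H(0)=-\bar\iota_s(x)$. The Gibbs inequality gives $H(t)\le t^2\kappa_x$. By convexity,

$$\beta\big(H(0)-H(-1/\beta)\big)\le H(1)-H(0)\le\beta\big(H(1/\beta)-H(0)\big).$$

Thus $|H(1)-H(0)|\le\beta\bar\iota_s(x)+\kappa_x/\beta$. The negative part of $\iota_s$ is $Q$-integrable by the Gibbs inequality, so we may integrate this bound over $x\sim P_X$. ∎

For $Q\in\mathcal Q_\kappa$, the Gibbs inequality shows that $E_Q\|Y\|^2<\infty$. Define

$$m_Q(s)=E_Q\|Y-E_Q[Y|Z_s]\|^2.$$

Apply Lemma 2.4 with $q$ equal to the conditional law of $X$ given $Z_s=z$ under $Q$, and average over $z$. By the chain rule for relative entropy,

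$$\Psi(rs)-\Psi(s)\le r(r-1)\,m_Q(s)+\kappa\qquad\text{for all }r,s>0.\tag{5}$$

The case $Q=P$ recovers the I-MMSE identity under Assumption 2.1. Let $M(s)=m_P(s)/s^2$ be the minimum mean squared error for estimating $X$ from $Z_s$.

**Lemma 2.6.** *We have $I(t)-I(s)=\int_s^tuM(u)\,du$ and $s^2M(s)\le2I(s)$. Moreover, $I(s)$ is non-decreasing and $I(s)/s^2$ is non-increasing.*

*Proof.* For $s<t$, using (5) in both directions gives

$$s(t-s)M(t)\le I(t)-I(s)\le t(t-s)M(s).$$

The function $M$ is non-increasing, because a noisier observation can be simulated from a less noisy one. The identity follows by refining partitions. It implies $I(s)\ge\int_0^suM(u)\,du\ge s^2M(s)/2$, and hence $(I(s)/s^2)'\le0$ almost everywhere. ∎

### 2.2 Proof of Theorem 2.2

*Part 1.* We may assume $\delta<1/6$, since otherwise the asserted lower bound is non-positive. Put $r=e^\delta$. The measure $\omega$ is invariant under $s\mapsto rs$. Integrating (5) over $[a,b)$ therefore telescopes:

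$$\int_{[b,rb)}\Psi\,d\omega-\int_{[a,ra)}\Psi\,d\omega\le r(r-1)\int_{[a,b)}m_Q\,d\omega+\Lambda\kappa.$$

This step requires the same law $Q$ at all timesteps.

Each interval on the left has $\omega$-measure $\delta$. Lemma 2.5 with $\beta=\delta$, together with Lemma 2.6, gives

$$\Psi\ge(1-\delta)I(b)-\kappa/\delta\ \text{ on }[b,rb),\qquad\Psi\le e^{3\delta}I(a)+\kappa/\delta\ \text{ on }[a,ra).$$

Since $\delta e^\delta\le r(r-1)\le\delta e^{2\delta}$, we obtain

$$\int_{[a,b)}m_Q\,d\omega\ge e^{-2\delta}(1-\delta)I(b)-e^{2\delta}I(a)-\frac{(\Lambda+2)\kappa}\delta\ge\mathcal L-\mathcal E_\delta(\kappa).\tag{6}$$

The last step uses $e^{-2\delta}(1-\delta)\ge1-3\delta$ and $e^{2\delta}\le1+3\delta$. Every model has $E_Q[g_f]\ge\int_{[a,b)}m_Q\,d\omega$, which proves part 1.

*Part 2.* Put $r=e^{-\delta}$. For fixed $s$ and $z$, with $y=z-sx$, define

$$\Phi(c)=\int\exp\Big(r(1-r)\|y-c\|^2+(\iota_{rs}-\iota_s)(x,y)\Big)\pi_z(dx),\qquad c\in\mathbb R^d.$$

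We first check that $\Phi$ is finite. We have

$$\iota_{rs}-\iota_s=\log p_s(z)-\log p_{rs}\big(rz+(1-r)y\big).$$

Restricting the integral defining $p_{rs}$ to a ball of positive mass shows that $-\log p_{rs}(w)\le\|w\|^2/2+O(1+\|w\|)$. The exponent in $\Phi$ is therefore at most $(1-r^2)\|y\|^2/2+O(1+\|y\|)$, locally uniformly in $c$. The density of $\pi_z$ with respect to $P_X$ is proportional to $e^{-\|y\|^2/2}$. It follows that $\Phi$ is finite and can be differentiated under the integral.

The function $\Phi$ is strictly convex and coercive. Let $f_\delta(z,s)$ be its unique minimizer. This is measurable, since $\Phi$ is measurable in $(z,s)$ and continuous in $c$.

Let $q$ be the probability measure proportional to the integrand of $\Phi$ at $c=f_\delta(z,s)$. It has finite second moment, and $\nabla\Phi(c)=0$ says that $c=E_q[y]$. Consequently

$$\log\Phi(c)=r(1-r)V(q)+E_q[\iota_{rs}-\iota_s]-\mathrm{KL}(q\|\pi_z)\le0,$$

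by Lemma 2.4. Averaging over $z$ gives

$$E_P\exp\Big(r(1-r)\|Y-f_\delta(Z_s,s)\|^2+\iota_{rs}-\iota_s\Big)\le1.$$

By the Gibbs inequality, every $Q\in\mathcal Q_\kappa$ then satisfies

$$r(1-r)E_Q\|Y-f_\delta(Z_s,s)\|^2\le\Psi(s)-\Psi(rs)+\kappa.$$

Integrate and telescope as before, now with boundary intervals $[rb,b)$ and $[ra,a)$:

$$r(1-r)E_Q[g_{f_\delta}]\le\delta\big((1+\delta)I(b)-(1-\delta)e^{-2\delta}I(a)\big)+(\Lambda+2)\kappa.$$

The bracket is at most $\mathcal L+4\delta I(b)$. Also $\delta/(r(1-r))\le e^{3\delta/2}\le1+2\delta\le3/2$. Hence

$$E_Q[g_{f_\delta}]\le\mathcal L+8\delta I(b)+\frac{3(\Lambda+2)\kappa}{2\delta}\le\mathcal L+\tfrac32\mathcal E_\delta(\kappa).$$

Subtracting (6) and using orthogonality of conditional expectation gives the last assertion. ∎

## 3 A One-Sided Uniform Law with Sample Reuse

We now convert Theorem 2.2 into an MGF bound that treats the data and the noise separately. For admissible $\delta$, set

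$$\lambda=\frac{\delta}{\Lambda+2},\qquad\ell_\delta(x)=(1-6\delta)\bar\iota_b(x)-\bar\iota_a(x).$$

The function $\ell_\delta$ does not depend on the model, and its mean is $\mathcal L-6\delta I(b)$.

**Theorem 3.1.** *Under Assumption 2.1, every model $f$ satisfies*

$$\int e^{\ell_\delta(x)}\Big(\int e^{-\lambda g_f(x,y)}P_Y(dy)\Big)^{1/\lambda}P_X(dx)\le1.$$

*Proof.* Assume $\delta<1/6$, since otherwise $\ell_\delta\le0$. Let

$$G_f(x)=-\lambda^{-1}\log E_{P_Y}\big[e^{-\lambda g_f(x,\cdot)}\big]\in[0,\infty].$$

By monotone convergence, it suffices to show that $N:=\int_Ae^{\ell_\delta-G_f}dP_X\le1$ for every set $A$ of positive mass on which $\ell_\delta$ and $G_f$ are bounded.

Define a law $Q$ by

$$Q_X=N^{-1}1_Ae^{\ell_\delta-G_f}P_X,\qquad Q_x(dy)=e^{\lambda(G_f(x)-g_f(x,y))}P_Y(dy).$$

With $\kappa=\mathrm{KL}(Q\|Q_X\times P_Y)$, we have $E_Q[g_f]+\kappa/\lambda=E_{Q_X}[G_f]<\infty$.

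Let $\tilde I(s)$ and $\tilde p_s$ be the analogues of $I(s)$ and $p_s$ for the data distribution $Q_X$. Then

$$\tilde I(s)=E_{Q_X}[\bar\iota_s]-\mathrm{KL}(\tilde p_s\|p_s),\qquad0\le\mathrm{KL}(\tilde p_s\|p_s)\le\mathrm{KL}(Q_X\|P_X).$$

These quantities are finite because $Q_X$ has a bounded density with respect to $P_X$. Applying Theorem 2.2 to the data distribution $Q_X$ gives

$$E_{Q_X}[G_f]\ge(1-6\delta)\tilde I(b)-\tilde I(a)\ge E_{Q_X}[\ell_\delta]-\mathrm{KL}(Q_X\|P_X)=E_{Q_X}[G_f]+\log N.$$

Hence $N\le1$. ∎

Let $X_1,\dots,X_n\sim P_X$ and $Y_1,\dots,Y_{nm}\sim P_Y$ be independent. An *assignment* is a map $\sigma:\{1,\dots,nm\}\to\{1,\dots,n\}$ that takes each value exactly $m$ times. Fix a finite family of models $\{f_\theta\}_{\theta\in\Theta}$, such as a network with finite-precision weights, and a set $\Sigma$ of assignments. Define

$$\widehat g_{\theta,\sigma}=\frac1{nm}\sum_{k=1}^{nm}g_{f_\theta}(X_{\sigma(k)},Y_k),\qquad\alpha=\frac{\log|\Theta|}n,\qquad\kappa=\frac{\log|\Theta|+\log|\Sigma|}{nm}.\tag{7}$$

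Sample reuse as in [1] is the case $|\Sigma|=1$. Rematching within prescribed minibatches of size $B$ adds at most $\log B$ to $\kappa$. Allowing all assignments adds at most $\log n$.

**Theorem 3.2.** *Under Assumption 2.1, let $\delta$ be admissible and $t\ge0$. With probability at least $1-2e^{-t}$,*

$$\min_{\theta,\sigma}\widehat g_{\theta,\sigma}\ge\frac1n\sum_{i=1}^n\ell_\delta(X_i)-\Big(\alpha+\frac tn\Big)-\frac{\Lambda+2}\delta\Big(\kappa+\frac t{nm}\Big).$$

*Moreover,*

$$\mathbb E\Big[\min_{\theta,\sigma}\widehat g_{\theta,\sigma}\Big]\ge\mathcal L-\alpha-\mathcal E_\delta(\kappa).\tag{8}$$

*Proof.* Define

$$A_\theta=\sum_i(\ell_\delta-G_{f_\theta})(X_i),\qquad B_{\theta,\sigma}=\lambda\sum_k\big(G_{f_\theta}(X_{\sigma(k)})-g_{f_\theta}(X_{\sigma(k)},Y_k)\big).$$

If some $G_{f_\theta}(X_i)$ is infinite, then $\widehat g_{\theta,\sigma}=\infty$ almost surely, and we set both quantities to $-\infty$. We have

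$$\frac1n\sum_i\ell_\delta(X_i)-\widehat g_{\theta,\sigma}=\frac{A_\theta}n+\frac{B_{\theta,\sigma}}{\lambda nm}.$$

Theorem 3.1 gives $\mathbb E[e^{A_\theta}]\le1$. Conditioning on the $X_i$ gives $\mathbb E[e^{B_{\theta,\sigma}}]\le1$. Therefore

$$\mathbb E[e^{\max A_\theta}]\le|\Theta|,\qquad\mathbb E[e^{\max B_{\theta,\sigma}}]\le|\Theta||\Sigma|.$$

The two claims follow from Markov's and Jensen's inequalities, respectively. ∎

### 3.1 Comparison with McDiarmid-Type Bounds

Bounds based on one-component differences compare the training loss of each model with that model's population loss. Theorem 3.2 instead compares it with the best population loss of any model. This change of reference is what allows arbitrary models.

| | Theorem 3.2 | DSM bounds of [1, 2] |
|---|---|---|
| Data | finite $I(s)$ | compact support or tail conditions |
| Score model | any measurable map | one-component difference bounds |
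| Noise | may be reassigned using the data | independent of the data |
| Reference value | optimal population loss | the model's own population loss |
| Direction | lower bound | both directions |

## 4 Applications

### 4.1 Denoising Score Matching

In the notation of [1, Theorem 5.1], put $s_j=e^{-ct_j}/\tilde\sigma_{t_j}$ and $f_\theta(z,s_j)=-\tilde\sigma_{t_j}s^\theta(\tilde\sigma_{t_j}z,t_j)$. If the $s_j$ form a geometric sequence of ratio $e^h$ and the weights are $\gamma_j=h\tilde\sigma_{t_j}^2$, the objective there is exactly (1).

The next result shows that a model with near-optimal training loss must agree with $f_\delta$ on the training pairs, however the noise was assigned.

**Corollary 4.1.** *In the setting of Theorem 3.2, let $\delta\le1/4$, and let $\hat\theta\in\Theta$ and $\hat\sigma\in\Sigma$ depend arbitrarily on the samples. Define*

$$\widehat S=\frac1{nm}\sum_k\int_{[a,b)}\big\|(f_{\hat\theta}-f_\delta)(sX_{\hat\sigma(k)}+Y_k,s)\big\|^2\omega(ds).$$

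*Then*

$$\mathbb E[\widehat S]\le2\big(\mathbb E[\widehat g_{\hat\theta,\hat\sigma}]-\mathcal L\big)+4\alpha+7\mathcal E_\delta(\kappa).$$

*If $|\Sigma|=1$, the same bound holds with $f_\delta$ replaced by the true predictor $E_P[Y|Z_s=z]$.*

*Proof.* Let $K$ be an independent uniform index, and let $Q$ be the law of $(X_{\hat\sigma(K)},Y_K)$. Its marginals are $P_X$ and $P_Y$. Put $T=(X_1,\dots,X_n,\hat\sigma)$, and write $\mathrm{MI}$ for mutual information. Convexity of relative entropy and independence of the samples give

$$\mathrm{KL}(Q\|P)\le\frac1{nm}\sum_k\mathrm{MI}(Y_k;T)\le\frac{\mathrm{MI}(Y_1,\dots,Y_{nm};T)}{nm}\le\frac{\log|\Sigma|}{nm}.\tag{9}$$

By Theorem 2.2, the expected training loss of $f_\delta$ is therefore at most $\mathcal L+\frac32\mathcal E_\delta(\kappa)$. When $|\Sigma|=1$, that of the true predictor is no larger.

By the parallelogram law, $\widehat S$ equals twice the sum of the training losses of $f_{\hat\theta}$ and $f_\delta$, minus four times that of their midpoint. Apply (8) to the family $\{(f_\theta+f_\delta)/2\}_{\theta\in\Theta}$. The argument for the true predictor is the same. ∎

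For an empirical minimizer with $h=0$ and $|\Sigma|=1$, the first term is at most twice the approximation error of the class. For fixed $\Lambda$, the remaining terms can be made $o(I(b))$ whenever $\log|\Theta|=o(nI(b))$, even for $m=1$. This is a statement about the score error on the training pairs, and does not bound the test error.

### 4.2 Flow Matching with Data–Noise Couplings

Assume $E\|X\|^2<\infty$, and let $X_t=tX+(1-t)Y$. The flow matching objective of a velocity field $v$ is

$$g_v^{\mathrm{FM}}(x,y)=\int_0^1\|v(tx+(1-t)y,t)-(x-y)\|^2dt.$$

For a coupling $Q$ of $P_X$ and $P_Y$, its mean is minimized by $v_Q(X_t,t)=E_Q[X-Y|X_t]$. Denote the minimum by $\mathcal V(Q)$, and let

$$\mathcal V^*(\kappa)=\inf\{\mathcal V(Q):Q\text{ couples }P_X\text{ and }P_Y,\ \mathrm{KL}(Q\|P)\le\kappa\}.$$

By (9), any rule for matching within minibatches of size $B$ has loss at least $\mathcal V^*(\log B)$. We compare $\mathcal V^*$ with

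$$F(k)=\int_0^\infty(I(s)-k)_+\frac{ds}{s^2}=\int_{\{s:\,I(s)>k\}}M(s)\,ds.$$

The equality follows from Lemma 2.6 and Fubini's theorem. Both $I(0+)=0$ and $F(0)<\infty$ follow from the capacity bound $I(s)\le\frac d2\log(1+s^2E\|X\|^2/d)$.

As the proof below shows, $F(0)=\mathcal V(P)$. Thus $F(k)$ is the part of the independent coupling's loss that is incurred after its first $k$ nats of information have been revealed.

**Theorem 4.2.** *Suppose $E\|X\|^2<\infty$, and let $\eta>0$.*

1. *For every $\kappa\ge0$,*
$$F(\kappa/\eta^2)-18\eta F(0)\le\mathcal V^*(\kappa)\le32F(\kappa/2).$$
2. *For a finite family of velocity fields, define $\widehat g^{\mathrm{FM}}_{\theta,\sigma}$, $\alpha$ and $\kappa$ as in (7). Then*
$$\mathbb E\Big[\min_{\theta,\sigma}\widehat g^{\mathrm{FM}}_{\theta,\sigma}\Big]\ge F\big(\max\{\alpha/\eta,\kappa/\eta^2\}\big)-20\eta F(0).$$
3. *If $E\|X\|^2\le d$ and $0<\kappa\le d$, the left side of part 2 is at least*
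$$F(0)-3\sqrt{d\alpha}-\sqrt{d\kappa}\,\big(27+7\log(d/\kappa)\big).$$
*The same bound, with $\alpha=0$, holds for $\mathcal V^*(\kappa)$.*

**Remark 4.3.** Let $k(\epsilon)$ be the least $k$ with $F(k)\le\epsilon F(0)$. By part 1, the information needed to reduce the loss to $\epsilon F(0)$ lies between $(\epsilon/18)^2k(2\epsilon)$ and $2k(\epsilon/32)$. The constants do not depend on $P_X$ or $d$.

Part 3 covers optimal transport over the entire training set, with any amount of sample reuse. If $\log n=o(d)$ and $\log|\Theta|=o(nd)$, the expected training loss is at least $\mathcal V(P)-o(d)$.

*Proof of Theorem 4.2.* **Lower bounds.** Put $s=t/(1-t)$, so that $X_t=(1-t)Z_s$ and $dt/t^2=ds/s^2$. Associate with $v$ the model

$$f(z,s)=(1-t)z-t\,v((1-t)z,t).$$

Then $f(Z_s,s)-Y=-t\,(v(X_t,t)-(X-Y))$. Write $g_f^b$ for (1) with $h=0$ on the interval $[b/2,b)$. We obtain

$$g_v^{\mathrm{FM}}=\int_0^\infty\|f(Z_s,s)-Y\|^2\frac{ds}{s^2}=2\int_0^\infty g_f^b\,\frac{db}{b^2}.$$

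In particular, $\mathcal V(P)=\int_0^\infty M(s)\,ds=F(0)$.

Apply Theorem 2.2, or (8), for each $b$. By (4) and $g_f^b\ge0$, the quantities in parts 1 and 2 are at least

$$2\int_0^\infty\Big(I(b)-I(b/2)-\alpha-9\sqrt{\kappa I(b)}\Big)_+\frac{db}{b^2},\tag{10}$$

where $\alpha=0$ in part 1.

Let $k=\max\{\alpha/\eta,\kappa/\eta^2\}$ and $J(b)=(I(b)-k)_+$. If $I(b)>k$, the positive part in (10) is at least $J(b)-J(b/2)-10\eta I(b)$. The same inequality is trivial if $I(b)\le k$. When $\alpha=0$, the constant 10 can be replaced by 9. Since

$$2\int_0^\infty\big(J(b)-J(b/2)\big)\frac{db}{b^2}=F(k),$$

the lower bounds in parts 1 and 2 follow.

For part 3, note that (10) is at least

$$F(0)-2\int_0^\infty\min\{I(b),\alpha\}\frac{db}{b^2}-2\int_0^\infty\min\big\{I(b),9\sqrt{\kappa I(b)}\big\}\frac{db}{b^2}.$$

Here $I(b)\le\frac d2\log(1+b^2)\le\frac d2\min\{b^2,b\}$. The first integral is at most $\sqrt{2d\alpha}$. Splitting the second at $\sqrt{\kappa/d}$ and at $1$ bounds it by

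$$\sqrt{d\kappa}\Big(\frac12+\frac9{2\sqrt2}\log\frac d\kappa+9\sqrt2\Big).$$

This proves part 3.

**Upper bound.** Fix $s_0>0$. We construct a coupling $Q$ with

$$\mathrm{KL}(Q\|P)\le I(s_0),\qquad\mathcal V(Q)\le16\int_{s_0}^\infty I(s)\frac{ds}{s^2}.\tag{11}$$

Let $(X,Y^*)$ be an optimal coupling of $P_X$ and $P_Y$ for the quadratic cost, and let $W$ be an independent Brownian motion. Put

$$s_j=2^js_0,\qquad U_j=s_j^2X+W_{s_j^2},\qquad\bar X_j=E[X|U_0,\dots,U_j].$$

The variable $U_j$ is sufficient for $X$ among $U_0,\dots,U_j$. Hence these observations carry $I(s_j)$ nats about $X$, and $E\|X-\bar X_j\|^2=M(s_j)\to0$.

Given $U_0$, draw $Y$ from the conditional law of $Y^*$, independently of everything else. Let $Q$ be the law of $(X,Y)$. It has the required marginals, and data processing gives the first bound in (11). Also $E\langle X,Y\rangle=E\langle\bar X_0,Y^*\rangle$.

The laws of $X_t$ solve the continuity equation with velocity $v_Q$. The Benamou–Brenier inequality [24, Theorem 8.3.1] therefore gives

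$$\int_0^1E\|v_Q(X_t,t)\|^2dt\ge E\|X-Y^*\|^2.$$

Since $\mathcal V(Q)=E\|X-Y\|^2-\int_0^1E\|v_Q(X_t,t)\|^2dt$, it follows that

$$\mathcal V(Q)\le2E\langle X-\bar X_0,Y^*\rangle=2\sum_{j\ge0}E\langle\bar X_{j+1}-\bar X_j,Y^*\rangle.$$

By the Gibbs inequality, $\|E_\nu[y]\|^2\le2\,\mathrm{KL}(\nu\|P_Y)$ for every $\nu$. Together with data processing, this gives

$$E\big\|E[Y^*|U_0,\dots,U_{j+1}]\big\|^2\le2I(s_{j+1}).$$

By Cauchy–Schwarz and Lemma 2.6, the $j$-th summand is at most

$$\sqrt{2M(s_j)I(s_{j+1})}\le\frac{4I(s_j)}{s_j}\le8\int_{s_j}^{s_{j+1}}I(s)\frac{ds}{s^2}.$$

This proves (11).

The upper bound in part 1 is trivial for $\kappa=0$. If $I(s)\le\kappa$ for all $s$, letting $s_0\to\infty$ gives $\mathcal V^*(\kappa)=0$. Otherwise choose $s_0$ with $I(s_0)=\kappa$, and use $I(s)\le2(I(s)-\kappa/2)$ for $s\ge s_0$. ∎

Couplings are used in practice to make the learned trajectories straight. A lower bound on the loss rules this out. Let $(\xi_t)$ be a process with absolutely continuous paths such that $\dot\xi_t=v_Q(\xi_t,t)$ and $\xi_t$ has the law of $X_t$. Following [10], measure its departure from straightness by

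$$\mathcal S=\int_0^1E\|\dot\xi_t-(\xi_1-\xi_0)\|^2dt.$$

**Corollary 4.4.** *If $E\|X\|^2\le d$, then $\mathcal S\ge\mathcal V(Q)^2/(16d)$. In particular, if $\mathcal V(P)=\Omega(d)$, every minibatch matching rule with $\log B=o(d)$ has $\mathcal S=\Omega(d)$.*

*Proof.* We have

$$E\|\xi_1-\xi_0\|^2=\int_0^1E\|\dot\xi_t\|^2dt-\mathcal S=E\|X-Y\|^2-\mathcal V(Q)-\mathcal S.$$

Put $\bar\xi=(\xi_0+\xi_1)/2$. Applying the parallelogram law to $(\xi_0,\xi_1)$ and to $(Y,X)$ gives

$$\mathcal V(Q)+\mathcal S=4\big(E\|\bar\xi\|^2-E\|\xi_{1/2}\|^2\big).$$

Both $\bar\xi$ and $\xi_{1/2}$ have $L^2$ norm at most $\sqrt d$. Their difference is

$$\frac12\int_0^1\operatorname{sign}(t-\tfrac12)\big(\dot\xi_t-(\xi_1-\xi_0)\big)\,dt,$$

which has $L^2$ norm at most $\sqrt{\mathcal S}/2$. Hence $\mathcal V(Q)\le4\sqrt{d\mathcal S}$. The last claim follows from Theorem 4.2(3). ∎

## 5 Conclusion

Sharing one noise vector across timesteps makes the denoising objective stable, without any regularity of the model or of the data. This gives a one-sided uniform law with sample reuse, and a two-sided description of what a data–noise coupling can achieve in flow matching.

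Two questions remain open. We do not know whether the logarithm in Theorem 4.2(3) is necessary. Also, the upper bound in Theorem 2.2 is proved for the modified predictor $f_\delta$, and we have not determined the upper tail of (1) for the true predictor.

## Appendix A: Sharpness

Throughout, $h=0$, and $c,C$ denote positive absolute constants. The first example shows that the term $\sqrt{\kappa I(b)}$ is attained by minibatch optimal transport.

**Proposition A.1.** *Let $P_X=N(0,I_d)$ and $2\le B\le e^d$. Let $Q$ be the law of a uniformly chosen pair from the quadratic-cost optimal matching of $B$ data points to $B$ noise vectors. Then $\mathrm{KL}(Q\|P)\le\log B$. Both the optimal loss (1) on $[1,2)$ and the optimal flow matching loss are smaller under $Q$ than under $P$ by at least $c\sqrt{d\log B}$.*

*Proof.* The entropy bound is (9). The optimal model under $P$ is $f(z,s)=z/(1+s^2)$, and

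$$E_Q\|f(Z_s,s)-Y\|^2=\frac{ds^2}{1+s^2}-\frac{2s^3}{(1+s^2)^2}E_Q\langle X,Y\rangle.$$

It therefore suffices to show that $E_Q\langle X,Y\rangle\ge c\sqrt{d\log B}$.

Let $\rho$ be the least distance between two of the noise vectors. The chi-squared bound $\mathbb P(\chi^2_d\le e^{-5}d)\le e^{-2d}$ and a union bound give $\rho^2\ge2e^{-5}d$ with probability at least $1/2$.

Now let each $X_i$ in turn take the remaining noise vector with which it has the largest inner product. Condition on all noise vectors and on the earlier data. Sudakov's inequality [25, Theorem 7.4.1] bounds the expected inner product below by $c\rho\sqrt{\log(B-i+1)}$. Average over $i$, and note that the optimal matching does at least as well. ∎

Next, the coefficient of $\alpha$ in (8) cannot be reduced, however large $m$ is.

**Proposition A.2.** *Let $P_X$ be uniform on $N\ge n$ points, and let $|\Sigma|=1$. There are an interval $[a,b)$ and a family $\Theta$ with $\alpha\ge\log(N/n)$ such that, for all $m$,*

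$$\mathbb E\Big[\min_\theta\widehat g_{\theta,\sigma}\Big]\le\mathcal L-\alpha+3.$$

*Proof.* Choose $[a,b)$ so wide that $\mathcal L\ge\log N-1$. Let $\Theta$ be the set of possible empirical measures, and let $f_\theta$ be the true predictor for the data distribution $\theta$. Then

$$(N/n)^n\le|\Theta|=\binom{N+n-1}n\le(2eN/n)^n.$$

Take $\theta$ to be the observed empirical measure. By Lemma 2.6, its conditional expected loss is at most its entropy, and hence at most $\log n$. Finally, $\log n\le\log N-\alpha+\log(2e)\le\mathcal L-\alpha+3$. ∎

The last example shows that Theorem 2.2 cannot be proved by treating timesteps separately.

**Proposition A.3.** *There are data distributions with $I(2)$ arbitrarily large, and laws $Q_s\in\mathcal Q_C$ for $s\in[1,2)$, such that*

$$m_{Q_s}(s)\le m_P(s)-c\,I(2)^{2/3}\qquad\text{for every }s\in[1,2).$$

*Proof.* Let $\mathbf e$ be a uniformly random standard basis vector of $\mathbb R^N$, and put $A_*=\sqrt{2\log N}$. Let $\psi(A)\le1$ be the minimum mean squared error for estimating $\mathbf e$ from $A\mathbf e+Y$.

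At amplitude $A_*+u$, guessing the largest coordinate can fail only if the correct noise coordinate is below $-u/2$ or another exceeds $A_*+u/2$. Hence $\psi(A_*+u)\le4e^{-u^2/8}$ for $u\ge0$.

By Lemma 2.6, $\int_0^\infty A\psi(A)\,dA=\log N=A_*^2/2$. Therefore

$$\int_0^{A_*}A(1-\psi(A))\,dA=\int_{A_*}^\infty A\psi(A)\,dA\le CA_*.$$

Since $\psi$ is non-increasing, $1-\psi(A_*-u)\le2C/u$ for $0<u\le A_*$. We can thus fix an absolute constant $u$ such that, whenever $A_*\ge4u$,

$$\psi(A_*-u)\ge3/4,\qquad\psi(A_*+u)\le1/4.$$

Let $X=(\tau_1\mathbf e_1,\dots,\tau_K\mathbf e_K)$, where the $\mathbf e_k$ are independent copies of $\mathbf e$. Choose the scales so that for every $s\in[1,2)$ some $s\tau_k$ lies in $[A_*-2u,A_*-u]$. This needs only $K\le CA_*$ blocks, so $I(2)\le K\log N\le CA_*^3$.

Define $Q_s$ by adding $3u\,\mathbf e_k$ to that block of the noise. Then $\mathrm{KL}(Q_s\|P)=9u^2/2$, and

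$$m_P(s)-m_{Q_s}(s)=(s\tau_k)^2\big(\psi(s\tau_k)-\psi(s\tau_k+3u)\big)\ge A_*^2/8\ge c\,I(2)^{2/3}.$$

Finally, $I(2)\ge m_P(1)/2\ge A_*^2/16$, which tends to infinity with $N$. ∎
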